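# Matrix-product kernels for prediction from correlated Gaussian omics layers: a sharp threshold for optimal integration

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Multi-kernel mixed models summarize each omics layer by a similarity matrix and combine the matrices additively. When layers are correlated, it is unclear how much can be predicted from these matrices, and whether one method can extract all of it.

**Results:** We consider a fixed number of jointly Gaussian layers and a linear phenotype with Gaussian noise. The benchmark is the best function of the inner-product kernels and training phenotypes, chosen with knowledge of the true covariance and effects. Suppose the sample size $N$ is at most $\lambda$ times an explicit effective dimension. For $\lambda<1/4$, a closed-form predictor built from matrix products of the kernels attains the benchmark asymptotically and uniformly, whatever the rank of the cross-layer covariance. This requires noise variance bounded below and at most $\exp(N^{1/4})$ features. A bounded number of factors of bounded relative strength may be left out of the effective dimension. For every $\lambda>1/4$, no method attains the benchmark uniformly, even with two layers.

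**Supplementary information:** Proofs are given in the Appendix.

## 1 Introduction

Genomic prediction often replaces a large feature matrix by similarities between individuals (VanRaden, 2008). Multi-kernel linear mixed models use one similarity matrix per region or data type (Speed and Balding, 2014; Weissbrod *et al.*, 2016; Wheeler *et al.*, 2014). Li *et al.* (2020) developed this approach for multi-omics data, adding Hadamard products for interactions and a penalty for selection. They identified dependence between layers as a central difficulty and proposed orthogonalizing kernel principal components to address it. Their theory concerns the parameters of a given covariance model. It leaves open how dependent layers should be combined.

Existing optimality results restrict either the covariance or the competitors. For one isotropic Gaussian layer, adaptive ridge regression is asymptotically optimal among orthogonally equivariant estimators (Dicker, 2016). Warmuth *et al.* (2024) give lower bounds for rotation-invariant algorithms under rotationally symmetric inputs. For general covariance and random effects, Ignatiadis and Lolas (2020) attain the best group ridge predictor. Lecoiu *et al.* (2026) and Lu *et al.* (2026) attain the best spectral filter of one kernel, the latter by fitting polynomials. These results do not need a small ratio of samples to features. However, they do not compare against arbitrary functions of several dependent kernels.

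We make that comparison in the Gaussian linear model of Section 2. We (i) construct a predictor that matches every such function when the sample size stays below a quarter of the effective dimension, (ii) prove that the constant $1/4$ cannot be increased for any method and (iii) show that correlation between layers can change the attainable accuracy from almost none to almost all of the heritability.

The main step is to show that certain conditional expectations given several random matrices are approximately polynomials in those matrices. Related results are known for convex matrix models (Jekel, 2022), and weakly coupled orthogonal matrix integrals have convergent expansions (Collins *et al.*, 2009). Here the matrices are observed exactly, so the conditional law lives on a nonconvex set. We use the Fock-space description of Wishart-type variables (Speicher, 1990) and a vector form of free Appell polynomials (Anshelevich, 2004). A dilation argument then reaches the exact threshold.

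## 2 Materials and methods

### 2.1 Prediction with similarity matrices

There are $N$ independent individuals and at most $L$ layers. Layer $l$ has an $N\times p_l$ feature matrix $X_l$. The rows of $(X_1,\dots,X_L)$ follow $N(0,\Sigma)$ in dimension $p=\sum_l p_l$, where $\Sigma\ne0$ may be singular. The phenotype vector is

$$Y=\sum_l X_l\beta_l+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I),\qquad \operatorname{var}(Y_i)=1. \tag{1}$$

The noise is independent of the features. The effects are fixed and arbitrary.

Let $K_l=X_lX_l^T$ and $K=(K_1,\dots,K_L)$. A *similarity-based predictor* of $Y_N$ is any measurable function $\hat Y$ of $K$ and $Y_1,\dots,Y_{N-1}$. This includes best linear unbiased prediction (BLUP) from linear, polynomial, Gaussian or Hadamard-product kernels, with any tuning or selection based on these data. It also includes methods based on kernel principal components. Write

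$$R(\hat Y)=E(Y_N-\hat Y)^2,\qquad R^*=E\operatorname{var}(Y_N\mid K,Y_1,\dots,Y_{N-1}).$$

Thus $R^*$ is the risk of the best similarity-based predictor designed for the true $(\Sigma,\beta,\sigma)$.

### 2.2 Effective dimension

Let $I_l$ be the coordinate projection onto layer $l$. Take a Frobenius-orthonormal basis $(E_l)$ of the span of the matrices $\Sigma^{1/2}I_l\Sigma^{1/2}$, and put

$$\Omega=\sum_l E_l^2,\qquad m_r=1/\mu_{r+1}(\Omega),$$

where $\mu_j$ denotes the $j$th largest eigenvalue. These quantities do not depend on the basis, or on which linear representation of the features by standard Gaussians is used. We call $m_r$ the *effective dimension after removing $r$ factors*. For one layer, $m_0=\operatorname{tr}(\Sigma^2)/\|\Sigma\|^2$. For independent isotropic layers, $m_0=\min_l p_l$.

Fix $L$, $r\ge0$, $M\ge1$ and $\sigma_0\in(0,1)$. For $\lambda>0$, let $\mathcal M_N(\lambda)$ consist of the models (1) satisfying

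$$N\le\lambda m_r,\qquad N\le Mm_0,\qquad \sigma\ge\sigma_0,\qquad p\le\exp(N^{1/4}). \tag{2}$$

The second condition bounds the strength of the removed factors.

### 2.3 Penalized matrix-product estimator

For a square matrix of any size, write $\tau(B)=\operatorname{tr}(B)/N$. Let $Y^\circ=(Y_1,\dots,Y_{N-1},0)^T$. A mixed model with inverse covariance $Q$ has BLUP $-(QY^\circ)_N/Q_{NN}$. We take $Q$ to be a polynomial in the kernels and fit it by a penalized form of score matching (Hyvärinen, 2005). Neither symmetry nor positivity is imposed.

**Algorithm 1.** Matrix-product predictor of degree $d$

1. Choose a basis $(V_l)$ of the span of the matrices $K_l-\tau(K_l)I$, orthonormal for $\tau(AB)$.
2. For each index string $w=(l_1,\dots,l_k)$ with $0\le k\le d$, form $V_w=V_{l_1}\cdots V_{l_k}$. The empty product is $I$.
3. With $Q_c=\sum_w c_wV_w$, let $\hat c$ minimize
$$N^{-1}|Q_cY^\circ|^2-2\tau(Q_c)+|c|^2/d.$$
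4. Return $\hat Y_d=-(Q_{\hat c}Y^\circ)_N/\tau(Q_{\hat c})$.

Step 3 solves one linear system. The output does not depend on the basis in Step 1.

### 2.4 Theoretical results

Define $\mathcal I=\sigma^{-4}E\{E(\varepsilon_N\mid K,Y)^2\}$.

**LEMMA 1.** *In every model (1), $R^*\ge1/\mathcal I$.*

**THEOREM 1.** *Let $\lambda<1/4$. Then*

a. $\displaystyle\lim_{d\to\infty}\limsup_{N\to\infty}\sup_{\mathcal M_N(\lambda)}\{R(\hat Y_d)-R^*\}=0.$

b. *$R^*=1/\mathcal I+o(1)$, uniformly over $\mathcal M_N(\lambda)$.*

**THEOREM 2.** *Let $\lambda>1/4$. There are constants $c,C>0$ and, for all large $N$, a two-layer covariance with $p\le CN$ and $N\le\lambda m_0$, with the following property. For each fixed $h\in(0,1/2]$ there is a distribution of effects, all giving $\sigma^2=1-h$, such that on average over the effects:*

a. *$1-R^*\ge ch-o(1)$.*

b. *$1-R(\hat Y)\le Ch^2$ for every predictor based on $\Sigma$, the raw features and the training phenotypes.*

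*Consequently, for $L\ge2$,*
$$\liminf_{N\to\infty}\ \inf_{\hat Y}\ \sup_{\mathcal M_N(\lambda)}\{R(\hat Y)-R^*\}>0 .$$

By Theorem 1, letting $d$ grow sufficiently slowly gives one polynomial-time method with risk $R^*+o(1)$ throughout the class. Below the threshold, knowing the covariance and effects therefore gives a similarity-based predictor no asymptotic advantage. Theorem 2 shows that just above the threshold, this knowledge can multiply the explained variance by an arbitrarily large factor.

## 3 Results

### 3.1 Correlated layers with shared factors

**COROLLARY 1.** *Suppose $\Sigma=\Sigma_0+\Delta$, where $I\preceq\Sigma_0\preceq\kappa I$ and $\Delta\succeq0$ has rank at most a fixed $s$. Put $p_*=\min_l p_l$. Assume the last two conditions in (2), and*
$$N\le\lambda p_*/\kappa^2\ \text{ for a fixed }\lambda<1/4,\qquad \|\Sigma\|^2\le Mp_*/N .$$
*Then the conclusions of Theorem 1 hold.*

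*Proof.* The Frobenius Gram matrix of the $\Sigma^{1/2}I_l\Sigma^{1/2}$ is at least $p_*I$. Hence
$$\Omega\preceq p_*^{-1}\Sigma^{1/2}\Big(\sum_l I_l\Sigma I_l\Big)\Sigma^{1/2}.$$
The right side has norm at most $\|\Sigma\|^2/p_*$. It is also bounded by $\kappa^2I/p_*$ plus a matrix of rank at most $(L+1)s$. So (2) holds with $r=(L+1)s$. ∎

The cross-layer blocks of $\Sigma_0$ may have full rank and any eigenvectors.

### 3.2 A layer unrelated to the phenotype

Let $\xi,\xi'\sim N(0,I_{N^3})$ and $f,e\sim N(0,1)$ be independent. For fixed $\rho,h\in(0,1)$ and $\theta>0$, give each individual the two layers and the phenotype

$$x_1=\xi,\qquad x_2=\big(\rho\xi+\sqrt{1-\rho^2}\,\xi',\ \sqrt{\theta N}f\big),\qquad \sqrt h\,f+\sqrt{1-h}\,e .$$

**PROPOSITION 1.** *In this model:*

a. *Similarity-based predictors using only $K_2$ have risk at least $(1+\theta^2h)^{-1}-o(1)$.*

b. *With both layers, Theorem 1 applies and $R^*\le1-h+(1-\rho^4)/\theta^2+o(1)$.*

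c. *The BLUP from any nonzero nonnegative combination of $I,K_1,K_2,K_1\circ K_2$, without fixed effects, tends to zero in probability, uniformly in the weights.*

Take $\theta$ small and then $\rho$ close to one. The first layer is independent of the phenotype, and the second kernel alone predicts almost nothing. Together they allow Algorithm 1 to recover almost all the heritability, because the first kernel cancels the noise in the second.

## 4 Discussion

Within the class (2) and below the threshold, matrix products of the kernels with signed coefficients are asymptotically sufficient for optimal similarity-based prediction. Hadamard products and other nonlinear constructions cannot improve on them. Above the threshold, the kernels can reveal a hidden coordinate system. A predictor that knows the effects in those coordinates then has an advantage that training cannot recover.

The threshold is a worst-case statement, and particular covariance families may permit optimal integration at larger sample sizes. We do not settle $\lambda=1/4$, and the proof gives no convergence rate or explicit choice of $d$. It assumes Gaussian features, a linear phenotype and a fixed number of kernels, and it excludes factors whose relative strength diverges. Methods that use individual features, for example to exploit sparsity, can beat $R^*$. We have not evaluated Algorithm 1 on data.

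## Appendix

### A.1 Notation and Gaussian estimates

*Proof of Lemma 1.* For any square-integrable similarity-based $\hat Y$, independence gives $E\{(Y_N-\hat Y)\varepsilon_N\}=\sigma^2$. Replace $\varepsilon_N$ by $E(\varepsilon_N\mid K,Y)$ and apply Cauchy–Schwarz. ∎

Through A.5, assume (2) with $\lambda<1/4$. Represent each individual by a standard Gaussian vector in $\mathbb R^{p+1}$ whose last coordinate generates the noise. Let $e$ be the last coordinate vector. Let $Z$ have these Gaussian vectors, divided by $\sqrt N$, as rows. Then
$$y:=Y/\sqrt N=Zb,\qquad |b|=1,\qquad b\cdot e=\sigma .$$
Put $A_l=\sqrt N E_l$, padded with zeros, and let $L$ now count these matrices. They satisfy $\tau(A_lA_m)=1_{l=m}$ and $\|A_l\|^2\le M$. Define
$$W(B)=ZBZ^T-\tau(B)I,\qquad W_l=W(A_l).$$
Conditioning on $K$ is equivalent to conditioning on $(W_l)$.

Set $s=\sigma^{-1}E(Ze\mid K,Y)$. Since $Ze$ is independent of the features, every $K$-measurable matrix $Q$ with finite moments satisfies

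$$E|s|^2=\mathcal I,\qquad E(s\cdot Qy)=E\tau(Q),\qquad E|Qs|^2\le\sigma^{-2}E\tau(Q^TQ). \tag{3}$$

Our goal is to approximate $s$ by a polynomial in the $W_l$ applied to $y$.

Call a deterministic matrix sequence $B$ *admissible* if $\|B\|$ and $\tau(B^TB)$ are bounded. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) and a net of the sphere in $\mathbb R^N$ give $\Pr(\|W(B)\|>Ct)\le e^{-Nt}$ for $t\ge1$. The same bound follows for $\|ZB\|^2$, and for $|Za|^2$ when $a$ is a bounded deterministic vector. A *word of length $k$* is
$$\omega=W(B_1)\cdots W(B_k)Za$$
with such $B_j$ and $a$. Inner products of words, and normalized traces of products of the $W(B)$, have $Z$-gradients with bounded second moments. By the Gaussian Poincaré inequality their variances are $O(1/N)$. We say that these scalars *concentrate*.

Let $P$ project onto the orthogonal complement of $b$, $e$ and the top $r$ eigenvectors of $\Omega$. Then $\|\sum_l PA_l^2P\|\le\lambda$. Put $F=Z(I-P)$. Stack the matrices $ZA_lP$ vertically into $T$, and put $G=TT^T$.

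**LEMMA 2.** *With probability at least $1-e^{-\sqrt N}$, $G\succeq\{(1-\sqrt\lambda)^2-o(1)\}I$.*

*Proof.* We use the following theorem of Bandeira *et al.* (2023). Let $H=H_0+\sum_k g_kH_k$ be self-adjoint of order $n$, with independent standard normal $g_k$. Define $H_{\rm free}$ by replacing the $g_k$ with free semicircular variables. Let $\varsigma^2=\|\sum_{k\ge1}H_k^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $H$. With probability at least $1-e^{-t^2}$, the spectrum of $H$ lies within $C\{(v\varsigma)^{1/2}(\log n)^{3/4}+vt\}$ of that of $H_{\rm free}$.

Apply this to $H=\begin{pmatrix}I&T\\T^T&-I\end{pmatrix}$ with $t=N^{1/4}$. Here $\varsigma=O(1)$ and $v=O(N^{-1/2})$, so the distance is $o(1)$.

Write $T=\sum_k g_kM_k$. Then $\sum M_kM_k^T=I+o(1)$ and $\|\sum M_k^TM_k\|\le\lambda$. With free creation operators $c_k$,
$$T_{\rm free}^*=\sum M_k^T\otimes c_k+\sum M_k^T\otimes c_k^* .$$
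The first sum is an isometry up to $o(1)$, and the second has norm at most $\sqrt\lambda$. So $T_{\rm free}^*$ is bounded below by $a=1-\sqrt\lambda-o(1)$. By a Schur complement, $H_{\rm free}$ has no spectrum in $(-1,\sqrt{1+a^2})$. Each eigenvalue $\mu$ of $G$ gives the eigenvalue $\sqrt{1+\mu}$ of $H$, which proves the claim. ∎

By mollifying an indicator, choose a smooth $\chi=\chi(G)\in[0,1]$ that equals one on $\{G\succeq I/4\}$ and is supported in $\{G\succeq I/8\}$, with derivatives of each order bounded polynomially in $N$. By Lemma 2, $1-\chi$ and its derivatives in $Z$ tend to zero in every $L^q$.

### A.2 The Hilbert space of words

Fix a sequence of models with $N\to\infty$, and take limits along a free ultrafilter. Sequences of random vectors with bounded second moments carry the inner product $\langle v,v'\rangle=\lim E(v\cdot v')$. Identify sequences at distance zero and complete. We use this construction for both $\mathbb R^N$ and $\mathbb R^{p+1}$.

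A sequence of smooth functions of $Z$ is *regular* if it and all its derivatives with respect to $\sqrt NZ$ are bounded in every $L^q$, in Hilbert–Schmidt norm. Words are regular, being polynomials of fixed degree with bounded moments. With $\partial_{i\alpha}=\partial/\partial Z_{i\alpha}$, define

$$(Dv)_\alpha=\frac1N\sum_i\partial_{i\alpha}v_i,\qquad (\delta u)_i=(Zu)_i-\frac1N\sum_\alpha\partial_{i\alpha}u_\alpha .$$

Both operators preserve regularity. For $D$ this follows from Cauchy–Schwarz. For $\delta$ it follows from the dimension-free continuity of the Hilbert-valued Gaussian divergence from $\mathbb D^{k+1,q}$ to $\mathbb D^{k,q}$ (Nualart, 2006, Section 1.5).

Multiplication by $T$ or $T^T$ also preserves regularity. So does multiplication by $G^{-1}$ for functions supported in $\{G\succeq I/8\}$. To see this, apply the Leibniz rule together with $N^{-1}\sum_{i,\alpha}|(\partial_{i\alpha}T)u|^2\le C|u|^2$ and the same bound for $T^T$.

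Gaussian integration by parts gives $E(v\cdot\delta u)=E(Dv\cdot u)$, and

$$E(\delta u\cdot\delta u')=E(u\cdot u')+N^{-2}\sum_{i,\alpha,\beta}E(\partial_{i\alpha}u_\beta\,\partial_{i\beta}u'_\alpha), \tag{4}$$

$$E\{(Z^Tv-Dv)_\alpha(Z^Tv'-Dv')_\beta\}=\frac{1_{\alpha=\beta}}N E(v\cdot v')+N^{-2}\sum_{i,j}E(\partial_{j\beta}v_i\,\partial_{i\alpha}v'_j). \tag{5}$$

For regular sequences the last term of (4) is $O(1/N)$. So $\delta$ is an isometry in the limit, and $D\delta u=u$ by duality.

We need the following spaces:

- $\mathcal H_k$ is the closed span of words of length at most $k$, with $\mathcal H_{-1}=0$.
- $\mathcal V$ is the space of deterministic vectors in $\mathbb R^{p+1}$.
- $\mathcal H'_k$ is the closed span of $\mathcal V$ and the $BZ^T\omega$, with $B$ admissible and $\omega$ of length less than $k$.
- $\mathcal H$ and $\mathcal H'$ are the closures of the respective unions over $k$.
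- $\mathcal B$ is the Hilbert space generated by admissible matrices under $\lim\tau(B^TB')$. Matrices of bounded rank are zero in $\mathcal B$.

**LEMMA 3.** *The map $\delta:\mathcal H'_k\to\mathcal H_k$ is unitary, with inverse $D$. Moreover, $\mathcal H'_k=\mathcal V\oplus(\mathcal B\otimes\mathcal H_{k-1})$, where*

$$BZ^Tv=B\otimes v+BDv. \tag{6}$$

*Proof.* We have $\delta a=Za$. For a word $\omega$ as above, put $U_j=W(B_1)\cdots W(B_{j-1})$ and $\omega_j=W(B_{j+1})\cdots W(B_k)Za$. Using $\partial_{i\alpha}W(B)=e_ie_\alpha^TBZ^T+ZBe_\alpha e_i^T$, we get

$$\delta(BZ^T\omega)=W(B)\omega-\sum_{j=1}^k\tau(U_jZB_jBZ^T)\omega_j-\frac1N\Big\{\sum_{j=1}^kU_j^TZB^TB_jZ^T\omega_j+U_{k+1}^TZB^Ta\Big\}. \tag{7}$$

The last term vanishes in the limit and the traces concentrate. Induction on length shows that $\delta$ maps $\mathcal H'_k$ onto $\mathcal H_k$.

Define $B\otimes v$ by (6). It has mean zero, so it is orthogonal to $\mathcal V$. Multiply (5) by $(B^TB')_{\alpha\beta}$ and sum. The derivative term is $O(1/N)$, so
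$$\langle B\otimes v,B'\otimes v'\rangle=\lim\tau(B^TB')\,\langle v,v'\rangle .$$
The decomposition follows from (6) by induction on $k$. ∎

Multiplication by $T$ is bounded from $\mathcal H'$ to $\mathcal H^L$, with adjoint $T^T$. By Lemma 2, $G\succeq(1-\sqrt\lambda)^2$ on $\mathcal H^L$. Its inverse is a norm limit of polynomials in $G$, so it agrees with multiplication by the matrix $\chi G^{-1}$. Put $\Pi=T^TG^{-1}T$.

### A.3 Conditional means given the kernels and factors

Let $\mathcal P\subset\mathcal H$ be the closed span of the vectors $W_wZa$ with $Pa=0$, where $W_w$ is a product of the $W_l$. Call an element of $\mathcal H$ *null* if it has a regular representative that is supported in $\{G\succeq I/8\}$ and has conditional mean exactly zero given $(K,F)$. Let $\mathcal N$ be the closure of the null elements, and let $\mathcal O=\mathcal H\ominus\mathcal N$.

**LEMMA 4.** $\mathcal O\subset\mathcal P$.

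*Proof. Step 1: a recursion on $\mathcal O$.* For a smooth compactly supported $\phi(K,F)\in\mathbb R^N$, the chain rule gives

$$D\phi=D_F\phi+\sum_l A_lZ^Tg_l. \tag{8}$$

Here $D_F$ differentiates through $F$ only, so $PD_F\phi=0$, and each $g_l$ is a bounded function of $(K,F)$. Thus $E(\phi\cdot\delta u)=E(g\cdot Tu)$ for regular $u=Pu$. It follows that $\delta u$ has conditional mean zero whenever $Tu$ does.

Apply this to $\chi(P-\Pi)u$ for a generator $u$ of $\mathcal H'$, and to $T^TG^{-1}v$ for null $v_1,\dots,v_L$. Since $\delta$ does not enlarge supports,

$$\delta(P-\Pi)\mathcal H'\subset\mathcal N,\qquad \delta T^TG^{-1}\mathcal N^L\subset\mathcal N. \tag{9}$$

For $\zeta\in\mathcal O$, define $S\zeta=(S_l\zeta)_l=G^{-1}TD\zeta$. The first inclusion in (9) gives $PD\zeta=T^TS\zeta$. The second gives $S_l\zeta\in\mathcal O$. Also $\|S\|\le(1-\sqrt\lambda)^{-1}$.

Put $c(\zeta)=(I-P)D\zeta$. This lies in $\mathcal V$ because $I-P$ has bounded rank. With $\Lambda_lv=\delta(PA_lZ^Tv)$, we obtain

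$$\zeta=\delta c(\zeta)+\sum_l\Lambda_lS_l\zeta. \tag{10}$$

The first term is in $\mathcal P$. Each $\Lambda_l$ preserves $\mathcal P$ by (7). Indeed, $W(PA_l)\omega-W_l\omega$ is in the limit a combination of columns of $F$ with concentrating coefficients.

*Step 2: dilation.* For $0\le t\le1$, consider the following equation for a bounded operator $U:\mathcal O\to\mathcal H$:

$$U\zeta=\delta c(\zeta)+t\sum_l\Lambda_lUS_l\zeta. \tag{11}$$

At $t=1$, the inclusion map $\iota$ solves it. For small $t$, iteration from zero converges to a solution with range in $\mathcal P$. We will connect these two solutions.

Apply $D$ to (11) and use (6):
$$DU\zeta=c(\zeta)+t\sum_l A_l\otimes US_l\zeta+t\sum_l PA_l\,DUS_l\zeta .$$
The row operator $(PA_1,\dots,PA_L)$ has norm at most $\sqrt\lambda$. Substituting repeatedly into the last term therefore leaves a remainder of order $q^j$ after $j$ steps, where

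$$q=\frac{\sqrt\lambda}{1-\sqrt\lambda}<1 .$$

This inequality is the source of the threshold $1/4$.

For $w=(l_1,\dots,l_j)$, put $a_w=PA_{l_1}\cdots PA_{l_j}$ and $S_w=S_{l_j}\cdots S_{l_1}$. Every bounded solution of (11) then satisfies

$$U=\delta\{\theta_t+(\mathrm{id}\otimes U)\Theta_t\}, \tag{12}$$

where
$$\theta_t\zeta=\sum_w t^{|w|}a_w\,c(S_w\zeta)\in\mathcal V,\qquad \Theta_t\zeta=\sum_{|w|\ge1}t^{|w|}a_w\otimes S_w\zeta\in\mathcal B\otimes\mathcal O .$$
Both operators are analytic for $|t|<1/q$, and hence Lipschitz on $[0,1]$. Taking $t=1$ and $U=\iota$ gives

$$\|\zeta\|^2=\|\theta_1\zeta\|^2+\|\Theta_1\zeta\|^2. \tag{13}$$

*Step 3: contraction for every $t<1$.* On $\mathcal B\otimes\mathcal O$, define $\Psi(B\otimes v)=\sum_l BA_lP\otimes S_lv$. The stacked matrix $(A_lP)_l$ has norm at most $\sqrt\lambda$, so $\|\Psi\|\le q$. Factors $P$ can be inserted or dropped in $\mathcal B$. Hence
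$$\Theta_t\zeta=t(1-t\Psi)^{-1}\sum_l A_l\otimes S_l\zeta .$$
With $v=(1-t\Psi)^{-1}\Theta_1\zeta$, we have $\Theta_1\zeta=(1-t\Psi)v$ and $\Theta_t\zeta=t(1-\Psi)v$. Therefore

$$\|\Theta_1\zeta\|^2-\|\Theta_t\zeta\|^2=(1-t)\{(1+t)\|v\|^2-2t\langle v,\Psi v\rangle\}\ge c_*(1-t)\|\Theta_1\zeta\|^2, \tag{14}$$

where $c_*=(1-q)/4$.

By (13) and (14), $\|\Theta_t\|<1$ on $[0,1)$. So the right side of (12) is an affine contraction in $U$. Its unique fixed point $U_t$ is real analytic in $t$. For small $t$ its range lies in $\mathcal P$. By analytic continuation this holds on all of $[0,1)$.

*Step 4: the limit $t\uparrow1$.* Equations (13) and (14) give
$$\|\zeta\|^2-\|\Theta_t\zeta\|^2\ge\max\{\|\theta_1\zeta\|^2,\ c_*(1-t)\|\zeta\|^2\}.$$
Since $\|\theta_t-\theta_1\|=O(1-t)$, there is a constant $C$ independent of $t$ with
$$\|\theta_t\zeta\|^2+C\|\Theta_t\zeta\|^2\le C\|\zeta\|^2 .$$
The contraction therefore preserves the ball $\|U\|^2\le C$, so $\|U_t\|^2\le C$.

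Let $\pi_k$ project onto $\mathcal H_k$. Subtract (12) at $1$ from (12) at $t$ and use Lemma 3:
$$\|\pi_k(U_t-\iota)\|\le\|\pi_{k-1}(U_t-\iota)\|+O(1-t).$$
As $\pi_{-1}=0$, the left side tends to zero for each $k$. The uniform bound then gives $U_t\zeta\to\zeta$ weakly. Closed subspaces are weakly closed, so $\zeta\in\mathcal P$. ∎

### A.4 Removing the conditioning on factors

**LEMMA 5.** *The vector $s$ lies in the closed span of the vectors $W_wy$.*

*Proof.* Set all $W_l$ to zero on the exponentially unlikely event that one of their norms exceeds a large constant. This does not change words in the limit. Let $\mathcal A$ be the uniform closure of polynomials in these bounded matrices.

Let $\zeta$ be the component of $s$ orthogonal to $\mathcal Ay$. It lies in the closed space of $(K,Y)$-measurable sequences. The projection commutes with $\mathcal A$, because $\mathcal A$ is closed under transposition. So (3) gives

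$$\|Q\zeta\|^2\le\|Qs\|^2\le\sigma_0^{-2}\lim E\tau(Q^TQ),\qquad Q\in\mathcal A. \tag{15}$$

Complete $b$ to an orthonormal basis $b,c_1,\dots,c_\rho$ of the range of $I-P$. We may take $\rho$ constant along the ultrafilter. Put $f_j=Zc_j$. It suffices to prove $\langle\zeta,f_j\rangle=0$ for every $j$. Indeed, $Ze$ is a combination of $y$ and the $f_j$, so then $\|\zeta\|^2=\langle\zeta,s\rangle=\langle\zeta,Ze/\sigma\rangle=0$.

For $Pc=0$, put $u_c=\chi\{c-T^TG^{-1}(ZA_lc)_l\}$. Then $ZA_lu_c=0$ for every $l$, and (8) yields

$$E(\phi\cdot\delta u_c)=E(\chi\,c\cdot D_F\phi). \tag{16}$$

Stack the $f_j$ into $f$ and the $\delta u_{c_j}$ into $\Xi$. By (16) and approximation, $E(\Xi\mid K,Y)=0$. Likewise, $E(Qf\cdot\Xi)=E\{\chi\tau(Q)\}$ for bounded $K$-measurable $Q$.

Fix $\eta\in(0,1)$. By Lemma 4,

$$\Xi=Hf+H_0y+\nu+\Delta,\qquad \nu\in\mathcal N^\rho,\qquad \|\Delta\|\le\eta, \tag{17}$$

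where the blocks of $H$ and $H_0$ are polynomials in the $W_l$, and $H$ is square.

Let $Q$ project onto the left singular vectors of $H$ with singular values at most $\eta^{1/3}$. Pair (17) with $Q\{f-E(f\mid K,Y)\}$. This vector is orthogonal to $\nu$ and to every $(K,Y)$-measurable vector. Consequently
$$\lim E\tau(Q)\le\rho\eta^{1/3}+\sqrt\rho\,\eta .$$

Put $J=(H^TH+\eta I)^{-1}H^T$, whose blocks lie in $\mathcal A$. Then $\|J\|\le\eta^{-1/2}$ and $I-JH=\eta(H^TH+\eta I)^{-1}$. The preceding bound gives $\lim E\tau\{(I-JH)^2\}=O(\eta^{1/3})$. Now
$$f=(I-JH)f+J(\Xi-\nu-H_0y)-J\Delta .$$
Each block of the middle term is orthogonal to $\zeta$. By (15), the other two terms give $|\langle\zeta,f_j\rangle|=O(\eta^{1/6}+\eta^{1/2})$. Let $\eta\to0$. ∎

### A.5 Proof of Theorem 1

For strings of length at most $d$, put $t_w=E\tau(W_w)$ and $\Gamma_{ww'}=E(W_wy\cdot W_{w'}y)$. Let $c^*=(\Gamma+I/d)^{-1}t$. By (3),

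$$\mathcal I_d:=t\cdot c^*=\mathcal I-\min_c\Big\{E\Big|s-\sum_w c_wW_wy\Big|^2+|c|^2/d\Big\}.$$

Thus $\mathcal I_d$ increases with $d$, and using only the empty string shows $\mathcal I_d\ge1/2$. Moreover,

$$\lim_{d\to\infty}\limsup_{N\to\infty}\sup_{\mathcal M_N(\lambda)}(\mathcal I-\mathcal I_d)=0. \tag{18}$$

Otherwise, monotonicity and a diagonal choice would give one sequence of models along which the gap stays above a fixed positive constant for every $d$. This contradicts Lemma 5.

Fix $d$ and any sequence of models. We have $E\tau(W_l)=0$ and $E\tau(W_lW_m)=(1+1/N)1_{l=m}$. By concentration, symmetric orthonormalization of the centred $W_l$ gives $\|V_l-W_l\|\to0$ in probability. This convergence holds in every $L^q$, by Gaussian hypercontractivity and the deterministic bound $\|V_l\|\le\sqrt N$.

The normal equations of Algorithm 1 therefore differ by $o_P(1)$ from those defining $c^*$. Hence $\hat c-c^*\to0$ and $\tau(Q_{\hat c})-\mathcal I_d\to0$ in probability. The penalty gives $\hat c$ bounded moments. Comparison with multiples of $I$ gives $1/\tau(Q_{\hat c})\le|Y^\circ|^2/N+1$. The residual is

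$$Y_N-\hat Y_d=\frac{(Q_{\hat c}Y)_N+\{\tau(Q_{\hat c})-(Q_{\hat c})_{NN}\}Y_N}{\tau(Q_{\hat c})}.$$

The law of $(K,Y)$ is invariant under $(K,Y)\mapsto(OKO^T,OY)$ for orthogonal $O$. It follows that $(V_wY)_N$ has bounded moments. It also follows that $\{(V_w-W_w)Y\}_N$ and $(V_w)_{NN}-\tau(V_w)$ tend to zero in every $L^q$. Thus

$$R(\hat Y_d)=\frac{c^{*T}\Gamma c^*}{\mathcal I_d^2}+o(1)\le\frac1{\mathcal I_d}+o(1).$$

The sequence was arbitrary, so this is uniform. Together with (18) and $1/\mathcal I\le R^*\le R(\hat Y_d)$, it proves both assertions. ∎

### A.6 Proof of Theorem 2

We combine a negative-spike eigenvalue transition (Baik and Silverstein, 2006) with the rigidity supplied by Kazhdan's property (T).

*Rigid matrices.* The group $\mathrm{SL}_3(\mathbb Z)$ has property (T) (Bekka *et al.*, 2008). Thus it has generators $g_1,\dots,g_s$ and a constant $c_T>0$ such that, in any orthogonal representation without nonzero invariant vectors, each unit vector is moved at least $c_T$ by some generator.

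For prime $q$, the group acts doubly transitively on the projective plane over $\mathbb F_q$. The sum-zero representation is therefore absolutely irreducible, of dimension $k=q^2+q$. Let $R_j$ represent $g_j$. Applying property (T) to conjugation gives, for all $k\times k$ matrices $H$,

$$\max_j\|R_jH-HR_j\|_F\ge c_T\|H-(\operatorname{tr}H/k)I\|_F. \tag{19}$$

For a small constant $\alpha$, chosen last, Bertrand's postulate lets us take $\alpha N/5\le k\le\alpha N$.

*The layers.* Choose $\gamma\in(1,4)$ with $1/\gamma<\lambda$, and distinct $\ell_0,\dots,\ell_{s+1}\in(\sqrt\gamma-1,1)$. Put $\Lambda=\operatorname{diag}(\ell_jI_k)$.

Let $B$ be symmetric, with blocks $B_{0j}=I$ for $1\le j\le s+1$ and $B_{j,j+1}=R_j$ for $1\le j\le s$. Its other blocks above the diagonal are zero. Take the diagonal blocks to be a constant multiple of $I$, large enough that $B\succeq2I$.

On latent coordinate blocks of sizes $\lceil\gamma N\rceil$, $(s+2)k$ and $\lceil\gamma'N\rceil$, define
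$$A=I\oplus(-\Lambda)\oplus0,\qquad A'=0\oplus B\oplus I .$$
Both $A'$ and $A'+A$ are positive semidefinite. For standard Gaussian $z$, let the two layers be $(A')^{1/2}z$ and $(A'+A)^{1/2}z$. The normalized Frobenius inner product of $A$ and $A'$ is $O(\alpha)$, so
$$N\|\Omega\|\le\{1+O(\alpha)\}(1/\gamma+\|B\|^2/\gamma')<\lambda$$
for large $\gamma'$ and small $\alpha$.

Write the latent data matrix, divided by $\sqrt N$, as $(Z_0,F_0,\dots,F_{s+1},Z_1)$. Take $Y=\sqrt{hN}F_0\beta+\varepsilon$, with $\beta$ uniform on the unit sphere of $\mathbb R^k$ and $\sigma^2=1-h$. This is a model of the form (1), since $B$ is invertible.

*Part (b).* Given the features, the mutual information between $\beta$ and the training phenotypes is at most $\frac N2\log\frac1{1-h}\le Nh$. Since $Ee^{v\cdot\beta}\le e^{|v|^2/(2k)}$, the entropy variational inequality gives
$$E|E(\beta\mid\text{data})|^2\le2Nh/k .$$
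The test features are independent of $\beta$ and the training data. So even the Bayes predictor explains at most $2Nh^2/k\le10h^2/\alpha$.

*Part (a).* The matrix error bounds below are in operator norm and hold with probability tending to one. Their constants do not depend on small $\alpha$.

The kernels determine
$$K_-=(K_2-K_1)/N=Z_0Z_0^T-\sum_j\ell_jF_jF_j^T .$$
The smallest eigenvalue of $Z_0Z_0^T$ tends to $(\sqrt\gamma-1)^2$. To the left of this edge, the Marchenko–Pastur transform $g(z)=\lim\tau\{(Z_0Z_0^T-zI)^{-1}\}$ increases from $0$ to $1/(\sqrt\gamma-1)$. So there are distinct $z_j$ below the edge with $g(z_j)=1/\ell_j$.

For any bounded matrix $H$ independent of the $F_j$, the Hanson–Wright inequality and a net in $\mathbb R^k$ give
$$F_i^THF_j=1_{i=j}\tau(H)I+O(\sqrt\alpha).$$
Hence $V_j=(Z_0Z_0^T-z_jI)^{-1}F_j$ satisfies
$$(K_--z_jI)V_j=O(\sqrt\alpha),\qquad V_j^TV_j=g'(z_j)I+O(\sqrt\alpha).$$

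Thus at least $k$ eigenvalues of $K_-$ lie within $O(\sqrt\alpha)$ of each $z_j$. By interlacing, at most $(s+2)k$ lie below the spectrum of $Z_0Z_0^T$. For small $\alpha$, each cluster therefore has exactly $k$ eigenvalues and is separated from the rest. Any orthonormal basis $\hat F_j$ of its eigenspace satisfies
$$\hat F_j=g'(z_j)^{-1/2}V_jO_j+O(\sqrt\alpha)$$
for some orthogonal $O_j$. With $a_j=g(z_j)/\sqrt{g'(z_j)}>0$, this gives

$$F_i^T\hat F_j=1_{i=j}\,a_jO_j+O(\sqrt\alpha). \tag{20}$$

The $\hat F_j$ are mutually orthogonal and independent of $Z_1$. So for $i\ne j$,
$$\hat F_i^T(K_1/N)\hat F_j=a_ia_j\,O_i^TB_{ij}O_j+O(\sqrt\alpha).$$
The identity
$$O_0^TR_jO_0=(O_0^TO_j)(O_j^TR_jO_{j+1})(O_{j+1}^TO_0)$$
now lets us estimate every $O_0^TR_jO_0$ from $K$ with error $O(\sqrt\alpha)$.

Choose an orthogonal $\hat O$ minimizing the largest distance between $\hat O^TR_j\hat O$ and these estimates. Then $H=O_0\hat O^T$ commutes with every $R_j$ up to $O(\sqrt\alpha)$. By (19), $(\operatorname{tr}H/k)^2\ge1-O(\alpha)$.

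A predictor that knows $\beta$ can form the unit vector $u=\hat F_0\hat O^T\beta$. Average over $\beta$ and use (20) and Jensen's inequality. For small $\alpha$,
$$N^{-1}E(u\cdot Y)^2\ge h\,E\{\operatorname{tr}(F_0^T\hat F_0\hat O^T)/k\}^2\ge ha_0^2/2-o(1).$$

Randomly permuting the individuals before this construction makes $(u,Y)$ exchangeable. In particular, $Eu_N^2=1/N$. The predictor $u_N(u\cdot Y^\circ)$ has residual $\{(I-uu^T)Y\}_N+u_N^2Y_N$, so its risk is
$$1-N^{-1}E(u\cdot Y)^2+o(1).$$
Randomization cannot improve on $R^*$, which proves (a). For the last assertion, take $h<\min\{c/C,\,1-\sigma_0^2\}$. ∎

### A.7 Proof of Proposition 1

Let $\mathbf f$ be the vector of factor values divided by $\sqrt N$. Then
$$K_l/N^2=NI+W(B_l)+1_{l=2}\,\theta\,\mathbf f\mathbf f^T .$$
Here the $W(B_l)$ are independent of $(\mathbf f,Y)$, and
$$\|B_l\|=1/N,\qquad \tau(B_l^2)=1,\qquad \tau(B_1B_2)=\rho^2 .$$
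So $N/m_1\to0$ and $N/m_0$ is bounded, both for the two-layer model and for layer 2 alone.

For (a), apply (16) in the one-layer model with $c=b$ and $\phi=(Y_N-\hat Y)e_N$. Cauchy–Schwarz and exchangeability give $R(\hat Y)\ge(E\chi)^2/E|\delta u_b|^2$. Since $G\to I$, equation (4) shows that the denominator tends to $1+\theta^2h$.

For (b), the matrix $Q=I-\mathbf f\mathbf f^T-W(B_2-\rho^2B_1)/\theta$ is $K$-measurable. It satisfies $E\tau(Q)\to1$ and $E|Qy|^2\to1-h+(1-\rho^4)/\theta^2$. By (3), $1/\mathcal I\le E|Qy|^2/\{E\tau(Q)\}^2$. Now apply Theorem 1(b).

For (c), each listed kernel is a positive multiple of $I+O_P(1/N)$ in operator norm, using $\|A\circ B\|\le\|A\|\|B\|$. The same holds uniformly for their nonnegative combinations. The BLUP is therefore $O_P(|Y^\circ|/N)=o_P(1)$. ∎
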